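# On the Hardness of Five-Method Decentralized Markov Decision Processes with Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized Markov Decision Processes (DEC-MDPs) with temporal constraints describe agents that cannot communicate and must decide when to start methods of uncertain duration. Marecki and Tambe's Value Function Propagation (VFP) made heuristic planning in this model faster on long horizons and improved its policies. We determine how far such improvements can go when the mission plan is fixed and only its numerical data vary. Time is discrete, duration distributions are arbitrary tables, and policies depend on the current method and the clock.

We show that one tree of five methods, with a single reward and a common deadline $\Delta$, is already NP-hard. Under the Exponential Time Hypothesis, it cannot be solved exactly in time $2^{o(\Delta/\log^2\Delta)}$, nor within additive error $\epsilon$ in time $2^{O(\epsilon^{-1}/\log^c(1/\epsilon))}$ for some constant $c$. Unconditionally, policy improvement with exact value functions can take $2^{\Omega(\Delta)}$ steps on this tree. These bounds are nearly tight. Up to polynomial factors, every fixed plan, with a fixed number of time windows, can be solved exactly in time $2^{O(\Delta)}$ and within $\epsilon$ in time $2^{O(\epsilon^{-1}\log(1/\epsilon))}$. Every such plan with at most four methods can be solved in polynomial time.

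**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized Markov Decision Process, Temporal Constraints, Lower Bounds, Approximation Scheme

## 1. INTRODUCTION

Teams that work against a deadline must often hand tasks over without being able to confirm that the previous task is finished. Decentralized Markov Decision Processes can express such problems, but solving them is NEXP-complete [5]. Structured subclasses have therefore been studied, including transition independent models [3], which are NP-complete, and models with event-driven interactions [2], which remain NEXP-complete [1].

DEC-MDPs with temporal constraints are much more restricted. Each agent executes a given sequence of methods, and decides only when to start each one. Beynier and Mouaddib proposed the OC-DEC-MDP heuristic for such problems [6, 7]. Marecki and Tambe [13] identified the time horizon as its bottleneck. Their VFP algorithm propagates approximate functions of time, and was up to an order of magnitude faster in their experiments. It also obtained better policies by changing how opportunity costs are split.

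It is natural to ask whether further progress of this kind could yield near-optimal policies at a cost polynomial in the horizon and the inverse accuracy, at least for small mission plans. Hardness results that encode a problem in a large transition structure or task graph do not answer this question.

We answer it with a single plan of five methods, in which all of the hardness lies in the duration distributions. The table shows the worst-case time over fixed plans, omitting polynomial factors. Its lower bounds assume the Exponential Time Hypothesis (ETH), and $\tilde\Theta$ hides polylogarithmic factors.

| Number of methods | Optimal policy | Additive error $\epsilon$ |
|---|---|---|
| at most 4 | polynomial | polynomial |
| at most $k$, for any fixed $k\ge5$ | $2^{\tilde\Theta(\Delta)}$ | $2^{\tilde\Theta(1/\epsilon)}$ |

We also show that making the propagated value functions exact does not give a fast way to a local optimum. On the same plan, policy improvement can then take exponentially many steps.

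Sections 2–4 present the plan, the model and the existing algorithms. Section 5 develops the encoding, Section 6 proves the lower bounds, and Section 7 proves the upper bounds.

## 2. MOTIVATING EXAMPLE

Three crews respond to a flooded building. A utility crew cuts the power ($m_0$). Crew A travels to the site ($m_1$) and pumps out a corridor ($m_2$), which requires the power to be off. Crew B travels to the site ($m_3$) and evacuates the residents ($m_4$), which requires the pumping to be finished.

```
Utility crew:   m0 ---.
                      v
Crew A:         m1 -> m2 ---.
                            v
Crew B:               m3 -> m4
```
*Figure 1: The plan $\mathcal T$. Every method has the single window $[0,\Delta]$. Method $m_4$ has reward 1, and the others have reward 0.*

Suppose that each of A and B, on arrival, either starts at once or waits one minute. Waiting helps A because the power is more likely to be off. It hurts B because the deadline is closer. For most pairs of arrival times the two decisions hardly interact. However, if the difference between the arrival times is a likely duration of the pumping, then a delay by A matters exactly when B does not delay too.

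Each possible arrival time thus acts as a Boolean variable, and each likely duration of $m_2$ constrains all pairs of variables at a given distance. We will show that such constraints can express Max-Cut with only polylogarithmic overhead.

## 3. MODEL DESCRIPTION

We use the model of [13] in discrete time. A *plan* consists of:

- a set $M$ of methods and an acyclic precedence graph on $M$;
- a partition of $M$ into paths of this graph, one for each agent;
- the number of time windows of each method.

Method $l$ *enables* $m$ if there is an edge from $l$ to $m$, and *precedes* $m$ if there is a path.

An *instance* of a plan supplies a horizon $\Delta$, disjoint integer windows in $[0,\Delta]$ for each method, and rewards $r_m\ge0$ that sum to 1. It also supplies tables of rational probabilities for independent durations $D_m\in\{1,\dots,\Delta+1\}$, where $\Delta+1$ stands for any duration beyond the horizon. We write $\mathrm{poly}$ for a polynomial in the input length, which is at least $\Delta$.

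A policy chooses Wait or Execute for each method and clock time. Equivalently, it gives each method a set $E_m\subseteq\{0,\dots,\Delta\}$ of execution times. The arrival time $T_m$ is 0 for an agent's first method, and is otherwise the completion time of its previous method. The start and completion times are

$$S_m=\min\{e\in E_m: e\ge T_m\},\qquad C_m=S_m+D_m,$$

with $\min\emptyset=\infty$. Method $m$ *fits* if $[S_m,C_m]$ lies inside one of its windows. It *succeeds* if it fits and every method $l$ that enables it succeeds with $C_l\le S_m$.

These formulas continue to assign times to an agent after it has failed. This is harmless, since its later methods fail too. It also ensures that an agent's times depend only on its own durations.

The value of a policy is $J=\sum_m r_m\Pr[m\text{ succeeds}]$. A policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum. It is *locally optimal* if no single agent can increase its value. We abbreviate $S_{m_i}$ to $S_i$, and similarly for other symbols.

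## 4. SOLUTION TECHNIQUES

### 4.1 Optimal Algorithms

There are $2^{|M|(\Delta+1)}$ policies, and each can be evaluated by listing the $(\Delta+1)^{|M|}$ duration scenarios. A fixed plan can therefore be solved in time $2^{O(\Delta)}\,\mathrm{poly}$.

The number of candidate policies estimated in [13, Section 4.1] is polynomial in $\Delta$ for a fixed plan. Theorem 1 implies that, unless P = NP, no efficiently generated list of that size always contains an optimal policy.

### 4.2 Locally Optimal Algorithms

OC-DEC-MDP and VFP begin with the *earliest starting time policy*, which starts a method as soon as it might be enabled. VFP then repeatedly estimates the value $v_m(t)$ of starting $m$ at time $t$, and sets

$$E_m=\{t: v_m(t)\ge v_m(t')\text{ for all }t'>t\}. \tag{1}$$

For $\mathcal T$ the true values are easy to compute. Put

$$G(x)=\Pr[D_0\le x],\qquad F(t)=\Pr[D_2\le t],\qquad H(y)=\Pr[D_4\le\Delta-y].$$

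When $m_0,m_1,m_3$ start at time 0,

$$J=\mathbb E\,[\,G(S_2)\,F(S_4-S_2)\,H(S_4)\,], \tag{2}$$

where the product is 0 if a start time is infinite. The true value functions are therefore

$$v_2(x)=G(x)\,\mathbb E[F(S_4-x)H(S_4)],\qquad v_4(y)=H(y)\,\mathbb E[G(S_2)F(y-S_2)].$$

By *exact policy improvement* we mean repeatedly choosing $m_2$ or $m_4$ and applying (1) to its true value function. The chosen agent then starts at the earliest best time at or after its arrival. This is a best-response iteration in the style of [16].

For an arbitrary deterministic policy, even a history-dependent one, $S_2\ge D_1$ is a function of $D_1$ and $S_4\ge D_3$ is a function of $D_3$. The right side of (2) is then an upper bound on $J$. We use nothing else about policies in Theorem 1, so it also covers history-dependent ones.

## 5. ENCODING PARITY CONSTRAINTS IN DURATIONS

### 5.1 From Toeplitz Systems to Durations

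A *Toeplitz system* of size $N$ has bits $a_i$ for $1\le i\le N$ and bits $b_j$ for $N<j\le2N$. It is given by rational probability vectors $(p_i)$, $(q_j)$ and $(w_d)_{1\le d<2N}$, and by parities $\sigma_d\in\{0,1\}$. Its objective is

$$Q(a,b)=\sum_{i,j}p_i\,q_j\,w_{j-i}\,[a_i\oplus b_j=\sigma_{j-i}],$$

where brackets denote indicators. Let $\rho\ge 1/N$ be the largest entry of $p$ and $q$.

In our instances A arrives at times $3i$ and B at times $3j$. The *canonical policy* $\pi_{a,b}$ starts $m_0,m_1,m_3$ at time 0 and has $E_2=\{3i+a_i\}_i$ and $E_4=\{3j+b_j\}_j$. The construction must make longer waits unprofitable while keeping the success probability constant, so that small differences in $Q$ remain visible in $J$.

**Lemma 1.** *Given a Toeplitz system and a rational $0<\eta\le1/(16\rho N)$, one can construct in polynomial time an instance of $\mathcal T$ with $\Delta=6N+2$ and the following properties.*

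*(a) There are numbers $J_0$ and $Z\ge1/10$ such that, for all $a,b$,*
$$|J(\pi_{a,b})-J_0-Z\eta\,Q(a,b)|\le8Z\eta^2\rho^2.$$

*(b) Whatever B does, $v_2$ attains its maximum over $x\ge3i$ at $3i$ or $3i+1$. If A acts canonically, $v_4$ attains its maximum over $y\ge3j$ at $3j$ or $3j+1$.*

*(c) Every policy can be converted in polynomial time into a canonical policy of at least the same value.*

**Proof.** Give $D_2$ three kinds of atoms:

- a *regular* atom of mass $1/(8N)$ at $3d-1$, for $1\le d\le2N$;
- a *signal* atom of mass $2\eta w_d$ at $3d+\sigma_d$, for $1\le d<2N$;
- the remaining mass $3/4-2\eta\ge1/2$ at 1.

Write $F_d=F(3d-1)\ge1/2$, and define

$$\alpha_i=\eta\,\frac{\sum_jq_jw_{j-i}}{\sum_jq_jF_{j-i}},\qquad \beta_j=\eta\,\frac{\sum_ip_iw_{j-i}}{\sum_ip_iF_{j-i}}. \tag{3}$$

Then $0\le\alpha_i,\beta_j\le2\eta\rho\le1/(8N)$. Define $D_0$ and $D_4$ through

$$G(x)=\prod_{i:\,3i+1>x}\frac1{1+\alpha_i}\quad(x\ge1),$$

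$$H(y)=\prod_{j:\,3j+1\le y}(1-\beta_j)\prod_{j:\,3j+2\le y}\frac1{1+2/N}\quad(y<\Delta),$$

with $G(0)=0$ and $H(y)=0$ for $y\ge\Delta$. The function $G$ rises to 1 and $H$ falls from 1, so both define valid distributions. In the displayed ranges, $G\ge e^{-1/8}$ and $H\ge\frac78e^{-2}$. Finally, let

$$\Pr[D_1=3i]=\frac{Z_1p_i}{G(3i)},\qquad \Pr[D_3=3j]=\frac{Z_2q_j}{H(3j)},$$

where $Z_1,Z_2$ are normalizing constants. Then $Z=Z_1Z_2\ge\frac78e^{-17/8}>1/10$.

*(a)* Writing $d=j-i$, Equation (2) gives

$$J(\pi_{a,b})=Z\sum_{i,j}p_iq_j(1+\alpha_ia_i)(1-\beta_jb_j)(F_d+2\eta w_d\kappa_{ij}),$$

where $\kappa_{ij}=[b_j-a_i\ge\sigma_d]$. Checking the four pairs of bits for each parity shows that

$$2\kappa_{ij}=[a_i\oplus b_j=\sigma_d]+1-\sigma_d-a_i+b_j.$$

Let $\theta_{ij}=(1+\alpha_ia_i)(1-\beta_jb_j)-1$, so that $|\theta_{ij}|\le2\eta\rho$. The coefficient of $Zp_iq_j$ equals

$$\begin{aligned}
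&F_d+\eta w_d(1-\sigma_d)\\
&+\eta w_d\,[a_i\oplus b_j=\sigma_d]\\
&+a_i(\alpha_iF_d-\eta w_d)-b_j(\beta_jF_d-\eta w_d)\\
&-\alpha_i\beta_ja_ib_jF_d+2\eta w_d\kappa_{ij}\theta_{ij}.
\end{aligned}$$

Sum each line with weights $p_iq_j$. The first gives a constant, and the second gives $\eta Q$. The third gives 0 by (3). Since $\sum p_iq_jw_{j-i}\le\rho$, the fourth has absolute value at most $4\eta^2\rho^2+4\eta^2\rho^2$.

*(b)* Fix a start time $y<\Delta$ of B, as later ones contribute nothing. Let $f(x)=G(x)F(y-x)$. We have $f(3i+2)\le f(3i+1)$, because $G$ is equal at these two times.

We also have $f(x+3)\le f(x)$ for $x\ge3$. This is trivial if $y-x-3\le0$. Otherwise $(y-x-3,\,y-x]$ contains a regular atom, so

$$F(y-x)\ge\Big(1+\frac1{8N}\Big)F(y-x-3),\qquad\text{while}\qquad G(x+3)\le\Big(1+\frac1{8N}\Big)G(x).$$

Thus each $x\ge3i$ is dominated by one of $3i$ and $3i+1$, simultaneously for all $y$.

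Now let A act canonically. Put $x_i=3i+a_i$, $\mu_i=p_i(1+\alpha_ia_i)\le2\rho$ and $\mu=\sum_i\mu_i\ge1$. Then $v_4(y)=Z_1H(y)P(y)$, where $P(y)=\sum_i\mu_iF(y-x_i)$ is non-decreasing.

Take $y=3j+1$ with $N<j\le 2N$. Then $y-x_i\ge3$ for all $i$, so $P(y)\ge\mu/2$. Each interval $(y-x_i,\,y-x_i+3]$ contains at most one regular atom. Each signal atom lies in at most two of these intervals, because the $x_i$ are at least 2 apart. Hence

$$P(y+3)-P(y)\le\frac\mu{8N}+8\eta\rho\le\frac\mu N\le\frac2N\,P(y).$$

For $y<y'\le y+3$ we have $H(y')\le H(y)/(1+2/N)$, and so $v_4(y')\le v_4(y)$. Repeating this for $j+1,j+2,\dots$ shows that no time after $3j+1$ is better than $3j+1$.

*(c)* Start $m_0,m_1,m_3$ at time 0. Use (b) to replace first the start times of A, and then those of B, by best canonical ones. The right side of (2) does not decrease. ∎

### 5.2 From Layered Systems to Toeplitz Systems

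A Toeplitz system imposes the same constraint on all pairs at a given distance. The following format is easier to design with.

A *layered system* has positions $0,\dots,n-1$ and $r$ layers, each of type A or B. Some pairs $(h,\ell)$ of a position and a layer are *occupied*. Each occupied pair is a Boolean variable with a positive *mass*.

A *link* is a triple $(\ell,\ell',s)$, where $\ell$ has type A, $\ell'$ has type B and $|s|<n$. Links are distinct, and each carries a parity and a positive weight. A link imposes its parity on $(h,\ell)$ and $(h+s,\ell')$ whenever both are occupied. The weight of this constraint is the weight of the link times the two masses.

**Lemma 2.** *Let a layered system have total masses $\mu_A,\mu_B$ in the two types and total link weight $W$. It can be converted in polynomial time into a Toeplitz system of size $N=\Theta(r^2n)$. The nonzero entries of $p$ and $q$ are the normalized masses, and $Q$ equals the total weight of the satisfied constraints times*
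$$u=1/(\mu_A\mu_BW).$$

**Proof.** Erdős and Turán [10] give explicit integers $\lambda_1,\dots,\lambda_r\in[1,R]$, with $R=\Theta(r^2)$, whose differences $\lambda_{\ell'}-\lambda_\ell$ for $\ell\ne\ell'$ are all distinct. Put $N=2Rn$. Give $(h,\ell)$ the index $2Rh+\lambda_\ell$, increased by $N$ if $\ell$ has type B. All other indices get probability 0.

The indices of an A variable $(h,\ell)$ and a B variable $(h',\ell')$ differ by

$$N+2R(h'-h)+(\lambda_{\ell'}-\lambda_\ell).$$

The last term lies in $(-R,R)$, so this difference determines $h'-h$, $\ell$ and $\ell'$. For each link, give $d=N+2Rs+\lambda_{\ell'}-\lambda_\ell$ the link's parity and normalized weight. Set all other $w_d$ to 0. The nonzero terms of $Q$ are then exactly the satisfied constraints. ∎

Whenever we combine the two lemmas, we choose

$$\eta=\min\Big\{\frac1{16\rho N},\ \frac u{32\rho^2}\Big\}.$$

By Lemma 1(a), any two canonical policies then satisfy

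$$|(J-J')-Z\eta(Q-Q')|\le Z\eta u/2. \tag{4}$$

## 6. LOWER BOUNDS

### 6.1 Optimal and Near-Optimal Policies

ETH asserts that 3SAT on $n$ variables requires time $2^{\Omega(n)}$. We use the following standard consequence of three results: sparsification [12], Dinur's PCP with polylogarithmic size overhead [9], and the linear-size L-reductions from Max-3SAT to bounded-degree Max-Cut [19].

**Fact.** *There are constants $d_0,c_0,\gamma>0$ such that the following holds for $n$-vertex graphs of degree at most $d_0$. Finding a maximum cut is NP-hard. Under ETH, a maximum cut cannot be found in time $2^{o(n)}$, and a cut within $\gamma n$ edges of the maximum cannot be found in time $2^{O(n/\log^{c_0}n)}$.*

Giving each edge its own duration would make the horizon too long for tight bounds. Instead we route the edges through a network that uses few distinct distances. By the theorem of Beneš [4], every permutation of $\{0,\dots,2^k-1\}$ can be factored in polynomial time as $\xi_{2k-1}\circ\dots\circ\xi_1$. Here each $\xi_t$ is a permutation with $\xi_t(h)-h\in\{0,\pm e_t\}$ for some power of two $e_t<2^k$.

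**Theorem 1.** *For instances of the five-method plan $\mathcal T$:*

*(i) Finding an optimal policy is NP-hard. Unless P = NP, no algorithm finds an $\epsilon$-optimal policy in time polynomial in $1/\epsilon$ and the input length.*

*(ii) Under ETH, no algorithm finds an optimal policy in time $2^{o(\Delta/\log^2\Delta)}\,\mathrm{poly}$.*

*(iii) Under ETH, no algorithm finds an $\epsilon$-optimal policy in time $2^{O(\epsilon^{-1}/\log^c(1/\epsilon))}\,\mathrm{poly}$, where $c=c_0+4$.*

**Proof.** Take a graph of degree at most $d_0$. Remove its isolated vertices, and pad it to the vertex set $\{0,\dots,n-1\}$, where $n=2^k\ge4$ is the next power of two. It has $\Theta(n)$ edges. Split them greedily into at most $2d_0-1$ matchings.

We build a layered system in which all masses and link weights are 1. It has a fully occupied *terminal* layer of type A, whose variables represent the cut.

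View each matching as the permutation that swaps the ends of its edges, and factor it as above. An edge with smaller end $h_0$ receives the route $h_t=\xi_t(h_{t-1})$, which finishes at its other end $h_{2k-1}$. For this matching, let $\Lambda_0$ and $\Lambda_{2k-1}$ both denote the terminal layer, and add:

- for $1\le t\le2k-2$, an A layer $\Lambda_t$, occupied at the positions $h_t$ of the routes;
- for $1\le t\le2k-1$ and $s\in\{0,\pm e_t\}$, a B layer $\Lambda_{t,s}$, occupied at the positions $h_{t-1}$ of the routes with $h_t-h_{t-1}=s$;
- the links $(\Lambda_{t-1},\Lambda_{t,s},0)$ and $(\Lambda_t,\Lambda_{t,s},-s)$.

The links $(\Lambda_0,\Lambda_{1,s},0)$ have parity 1, and all other links have parity 0.

Each B variable has exactly two constraints, which join it to consecutive A variables of its own route. Since the $\xi_t$ are permutations, different routes share no nonterminal variable. Thus each edge has become a path with exactly one inequality constraint, and these paths are internally disjoint. For a given terminal assignment, the least possible number of violated constraints is therefore the number of uncut edges.

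The system has $\Theta(\log n)$ layers, $\Theta(\log n)$ links, and $\Theta(n\log n)$ variables of each type. Lemmas 2 and 1 give an instance with

$$\Delta=\Theta(n\log^2n),\quad \rho=\Theta\Big(\frac1{n\log n}\Big),\quad u=\Theta\Big(\frac1{n^2\log^3n}\Big),\quad \eta=\Theta\Big(\frac1{\log n}\Big).$$

Convert an $\epsilon$-optimal policy into a canonical policy $\pi_{a,b}$. By (4),

$$Z\eta\,(\max Q-Q(a,b))\le\epsilon+Z\eta u/2.$$

The cut on the terminal layer therefore falls short of the maximum by at most

$$\frac{10\epsilon}{\eta u}+\frac12 \tag{5}$$

edges.

For $\epsilon=\eta u/40$, which is inverse polynomial in $n$, the bound (5) is less than 1, so the cut is maximum. This proves (i). It also proves (ii), because $\Delta/\log^2\Delta=\Theta(n)$.

For $\epsilon=\gamma n\eta u/20$ and large $n$, the bound (5) is at most $\gamma n$. Here $1/\epsilon=\Theta(n\log^4n)$, so the algorithm in (iii) would run in time $2^{O(n/\log^{c_0}n)}$. This contradicts the Fact. ∎

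### 6.2 Locally Optimal Policies

The next bound needs no complexity assumption. It uses the exponential local search gadget of Michel and Scott [14]. The gadget and its sequence of flips are theirs. We change its weights and boundary so that it becomes a layered system with eight layers, which then fits in a linear horizon.

**Theorem 2.** *For every $k\ge1$ there is an instance of $\mathcal T$, with $\Delta=O(k)$ and input length polynomial in $k$, on which exact policy improvement from the earliest starting time policy makes $6\cdot3^k-4$ improving steps before reaching a locally optimal policy. This holds in whichever order the agents are updated.*

**Proof.** Use positions $0,\dots,k+1$ and layers $1,\dots,8$, where odd layers have type A. All layers are occupied at positions $1,\dots,k$. Only layers 1 and 8 are occupied at position 0, and only layers 3 and 4 at position $k+1$. The variable $z_{h,\ell}$ has mass $3^h$. The links are as follows.

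| Variables joined | Link weight | Constraint weight |
|---|---|---|
| $z_{h,\ell}$ and $z_{h,\ell+1}$, for $\ell=1,\dots,7$ | $56,40,40,24,24,8,8$ | link weight times $9^h$ |
| $z_{h,1}$ and $z_{h,8}$ | $4$ | $4\cdot9^h$ |
| $z_{h-1,1}$ and each of $z_{h,2},z_{h,4},z_{h,6}$ | $24$ | $8\cdot9^h$ |
| $z_{h-1,8}$ and each of $z_{h,3},z_{h,5},z_{h,7}$ | $1/3$ | $9^{h-1}$ |

The links joining $z_{h-1,1}$ to $z_{h,4}$ and $z_{h-1,8}$ to $z_{h,5}$ have parity 1. All others have parity 0.

A variable *prefers* the value that satisfies more weight, and is *unstable* if it holds the other value. For $1\le h\le k$, abbreviate $z_\ell=z_{h,\ell}$ and $y=z_{h-1,8}$. The preferences are always strict:

- $z_2,z_4,z_6,z_8$ prefer $z_1,z_3,z_5,z_7$ respectively, since $56>40+8$, $40>24+8$, $24>8+8$ and $8>4+3$.
- $z_3,z_5,z_7$ prefer $\mathrm{maj}(z_2,z_4,y)$, $\mathrm{maj}(z_4,z_6,\neg y)$ and $\mathrm{maj}(z_6,z_8,y)$ respectively.
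- $z_{h-1,1}$ prefers $\mathrm{maj}(z_2,\neg z_4,z_6)$, since $72>56+4$.
- At the boundary, $z_{0,8}$ prefers $z_{0,1}$, and $z_{k,1}$ prefers $\neg z_{k+1,4}$. The two variables at position $k+1$ prefer each other's value.

We prove the following claim by induction on $h\le k$. Suppose that all variables at positions at most $h$ are equal, that $z_{h,1}$ prefers the opposite value, and that higher positions are held fixed. Then exactly one of these variables is unstable at each step, until all are stable at the opposite value. This takes $f(h)=6\cdot3^h-4$ flips, and $z_{h,8}$ flips only in the last step.

**Induction base:** For $h=0$, the variable $z_{0,1}$ flips and then $z_{0,8}$ flips.

**Induction step:** By symmetry, let the common value be 0. Only $z_1$ is unstable. The rules above force the following course.

1. First $z_1$ and then $z_2$ flip. Now $z_{h-1,1}$ prefers 1, while $z_3$ is stable as long as $y=0$. By induction the lower positions change to 1, with $y$ last.
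2. Then $z_3$ and $z_4$ flip. Now $z_{h-1,1}$ prefers 0, while $z_5$ is stable as long as $y=1$. The lower positions change to 0.
3. Then $z_5$ and $z_6$ flip. Now $z_{h-1,1}$ prefers 1, while $z_7$ is stable as long as $y=0$. The lower positions change to 1.
4. Finally $z_7$ and $z_8$ flip.

No other variable becomes unstable along the way. The preference of $z_1$ is fixed. Every other even variable at position $h$ agrees with its predecessor. Every other odd variable either has just flipped or agrees with both of its neighbors on the path. The lower positions depend on position $h$ only through the preference of $z_{h-1,1}$. Hence $f(h)=3f(h-1)+8$, which proves the claim.

Now apply Lemmas 2 and 1, which give $\Delta=O(k)$. All constraint weights are integers, so flipping one variable changes $Q$ by at least $u$ in absolute value. By (4), it changes $J$ in the same direction. By Lemma 1(b), an exact improvement step therefore flips precisely the unstable variables of the chosen agent.

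Both $m_2$ and $m_4$ may already be enabled at each possible arrival, so the earliest starting time policy acts as $\pi_{0,0}$. Under this policy $z_{k,1}$ prefers 1, and position $k+1$ never changes. The claim with $h=k$ completes the proof. ∎

The exponent is optimal up to a constant, since there are only $2^{O(\Delta)}$ policies. Theorem 2 concerns exact value functions, and does not bound the iterations of VFP's approximate update. Its steps also have very small gains, as at most $1/\epsilon$ steps can each gain $\epsilon$.

## 7. NEARLY MATCHING UPPER BOUNDS

In this section the plan is fixed, and hidden constants and polynomials may depend on it.

### 7.1 The Dependence on the Accuracy

A *waiting interval* of $m$ is a maximal run of consecutive times in $\{0,\dots,\Delta\}\setminus E_m$. We show that $O(1/\epsilon)$ waiting intervals suffice, and that they can be found without searching the whole horizon.

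**Theorem 3.** *For every fixed plan and $0<\epsilon\le1/2$, an $\epsilon$-optimal policy can be found in time $2^{O(\epsilon^{-1}\log(1/\epsilon))}\,\mathrm{poly}$.*

**Proof.** The reward obtained is determined by a constant number $g$ of *tests*. These are $C_l\le S_m$ for each edge between different agents, and $\tau\le S_m$ and $C_m\le\tau'$ for each window $[\tau,\tau']$ of $m$. The times of any one agent appear on at most one side of a test. Put $K=\lceil3|M|g/\epsilon\rceil$.

**Step 1: Few waiting intervals.** Start from an optimal policy and treat the methods one at a time. For method $m$, add to $E_m$ every waiting interval that contains $T_m$ with probability at most $1/K$. Fewer than $K$ waiting intervals remain.

The new start time satisfies $S'_m\le S_m$. For $0\le t\le\Delta$, the event $S'_m\le t<S_m$ requires $T_m$ and $t$ to lie in the same removed interval. It therefore has probability at most $1/K$.

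Condition on all durations except those before $m$ in its agent's path. This leaves the distribution of $T_m$ unchanged, and each affected test becomes a monotone function of $S_m$. Each test thus changes with probability at most $1/K$. The total loss over all methods is at most $|M|g/K\le\epsilon/3$.

**Step 2: Few durations.** Write $D_m=\Phi_m^{-1}(U_m)$, where $\Phi_m^{-1}$ is the quantile function and $U_m$ is uniform on $(0,1]$. Replace $D_m$ by $D'_m=\Phi_m^{-1}(\lceil KU_m\rceil/K)$. This variable takes at most $K$ values, satisfies $D'_m\ge D_m$, and has $\Pr[D_m\le t<D'_m]\le1/K$ for all $t$.

Given the other durations, every test is a monotone function of $D_m$. Replacing the durations one at a time therefore changes the value of every policy by at most $\epsilon/3$.

**Step 3: Few candidates.** Describe a policy with fewer than $K$ waiting intervals per method by their endpoints $z_1,\dots,z_n\in\{0,\dots,\Delta+1\}$, where $n\le2|M|K$. Put $z_0=0$. An arrival in a waiting interval $[z_a,z_b)$ starts at $z_b$, and any other arrival starts at once. A start after $\Delta$ fails, just as a start at $\infty$ does.

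Let $\Sigma$ be the set of all sums of rounded durations of distinct methods, including 0. Let $\Gamma$ contain all numbers $s-s'\pm\tau+e$, where $s,s'\in\Sigma$, $e\in\{-1,0,1\}$, and $\tau$ is 0, $\Delta$ or a window endpoint. Then $\Gamma=-\Gamma$ and $|\Gamma|=K^{O(1)}$.

In every rounded scenario, each time has the form $z_a+s$ with $s\in\Sigma$. Each comparison made in executing the policy or evaluating a test can therefore be written as

$$z_a-z_b\ge\delta,\qquad\delta\in\Gamma. \tag{6}$$

The same holds for its negation over the integers, and for the ordering and range conditions on the endpoints.

Consider the polytope defined by $z_0=0$ and all inequalities (6) that the policy from Step 1 satisfies. It is nonempty and bounded. Its integer points are policies of the same rounded value, because all comparisons have the same outcomes in every scenario.

At a vertex of this polytope, the tight inequalities connect every $z_a$ to $z_0$. Otherwise a component could be shifted in both directions. The vertex is thus integral, and is determined by a spanning tree with edge labels in $\Gamma$.

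The algorithm enumerates the number of intervals of each method and all labeled trees. There are $K^{O(1)}((n+1)|\Gamma|)^n=2^{O(K\log K)}$ candidates. It discards invalid ones, evaluates the rest on the at most $K^{|M|}$ rounded scenarios, and returns the best. It loses at most $\epsilon/3$ in Step 1, and at most $2\epsilon/3$ in passing to the rounded instance and back. ∎

### 7.2 The Number of Methods

We finally show that no smaller plan could replace $\mathcal T$ in Theorem 1, unless P = NP.

**Theorem 4.** *For every fixed plan with at most four methods, an optimal policy can be found in polynomial time.*

**Proof.** Enumerate the start time of each agent's first method. Call the other methods *free*. All expectations below can be computed by listing at most $(\Delta+1)^4$ scenarios.

A *gap* of $E_m$ is an interval $(e',e]$ between consecutive elements of $E_m\cup\{-1,\infty\}$. If $T_m$ lies in this gap, then $S_m=e$. When all other execution sets are fixed, $J$ is therefore a sum of terms that each depend on one gap. The best $E_m$ is then a longest path from $-1$ to $\infty$ in an acyclic graph. We call this the *one-set routine*. It handles plans with at most one free method. A plan with one agent is an ordinary MDP, solved by backward induction. Two configurations remain.

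**One agent has $m_1,m_2,m_3$ and another has $m_0$.** Condition on $D_1$ and $D_2$. The part of the expected reward that depends on $S_3=x$ is a nonnegative multiple of a function $\varphi(x)$, which does not depend on $D_1$, $D_2$ or $E_2$:

- If $m_3$ precedes $m_0$, then $\varphi(x)=r_3\Pr[m_3\text{ fits}]+r_0\Pr[m_3\text{ and }m_0\text{ fit},\ x+D_3\le S_0]$.
- If $m_0$ precedes $m_3$ but not $m_2$, then $\varphi(x)=r_3\Pr[m_3\text{ and }m_0\text{ fit},\ C_0\le x]$.
- Otherwise $\varphi(x)=r_3\Pr[m_3\text{ fits}]$.

The multiplier is the conditional probability that $m_2$ succeeds and, in the second case, that $m_0$ is enabled when it starts. It does not depend on $x$. Applying (1) to $\varphi$ thus gives a set $E_3$ that is optimal for every $E_2$. The one-set routine then finds $E_2$.

**One agent has $m_1,m_2$ and another has $m_3,m_4$.** If neither of $m_2,m_4$ precedes the other, then $J$ is a function of $E_2$ plus a function of $E_4$, and we apply the routine twice. Otherwise assume by symmetry that $m_2$ precedes $m_4$.

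Suppose first that $m_3$ does not precede $m_2$, so that only $m_1$ does. Starting $m_2$ outside its windows always fails, and starting it earlier within the same window never hurts. We may therefore delete the points of $E_2$ outside the windows, and then fill each window from its beginning up to its last point of $E_2$. So some optimal $E_2$ is a union of initial segments of windows. There are polynomially many such sets, and for each we apply the routine to $E_4$.

Suppose next that $m_3$ precedes $m_2$. The expected rewards of $m_1$ and $m_3$ are fixed, and that of $m_2$ is a sum over the gaps of $E_2$. The expected reward of $m_4$ is a sum over pairs of gaps, with $T_2\in(x',x]$ and $T_4\in(y',y]$. Success of $m_4$ requires

$$y'<T_4=C_3\le x<y.$$

Each gap $(x',x]$ of $E_2$ therefore interacts only with the gap of $E_4$ that contains $x$.

Build both sets from left to right. A state $(x',y',y)$ records the last point of $E_2$, initially $-1$, and the current gap of $E_4$. One kind of move appends to $E_2$ a time $x\le\Delta$ with $\max(x',y')<x\le y$, and collects the two terms belonging to $(x',x]$. The other kind passes to a next gap $(y,y'']$ of $E_4$. Paths from the states $(-1,-1,y)$ describe exactly the pairs $(E_2,E_4)$, together with their rewards. The state graph is acyclic and has polynomial size, so a longest path gives an optimal policy. ∎

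## 8. CONCLUSIONS

In DEC-MDPs with temporal constraints, the duration distributions alone can make planning hard. Fixed plans with four methods can be solved in polynomial time, whereas a tree of five methods is NP-hard. Under ETH, the worst-case time for fixed plans is exponential in the horizon for exact solutions and in $1/\epsilon$ for approximate ones, up to polylogarithmic factors in the exponent. These lower bounds apply to every algorithm, whatever function representation or opportunity cost splitting it uses. Our hard distributions have many modes, and we leave open the case of the normal and uniform durations used in the experiments of [13].

The closest earlier work that we know of concerns the discrete Witsenhausen problem, which also has a fixed architecture and takes distributions as input. Papadimitriou and Tsitsiklis [18] proved it NP-complete, and Olshevsky [17] proved it hard to approximate multiplicatively. There, one controller can signal to the other and costs are quadratic. Those reductions encode instances in sets with distinct sums, as does work on circulant graphs [8], at the price of a polynomial blow-up. We apply such sets only to logarithmically many layers, and handle the rest by routing, a device familiar from nearly linear proof systems [20]. Hardness results for PERT networks [11] and stochastic machine scheduling [15] let the number of tasks grow. We know of no earlier hardness result for DEC-MDPs with temporal constraints that has a bounded number of methods.

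## 9. REFERENCES

[1] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *NIPS*, 2009.

[2] R. Becker, S. Zilberstein, and V. Lesser. Decentralized Markov decision processes with event-driven interactions. In *AAMAS*, 2004.

[3] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 22, 2004.

[4] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[5] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 2002.

[6] A. Beynier and A.-I. Mouaddib. A polynomial algorithm for decentralized Markov decision processes with temporal constraints. In *AAMAS*, 2005.

[7] A. Beynier and A.-I. Mouaddib. An iterative algorithm for solving constrained decentralized Markov decision processes. In *AAAI*, 2006.

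[8] B. Codenotti, I. Gerace, and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra and its Applications*, 285, 1998.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[10] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 1941.

[11] J. N. Hagstrom. Computational complexity of PERT problems. *Networks*, 18(2), 1988.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] J. Marecki and M. Tambe. On opportunistic techniques for solving decentralized Markov decision processes with temporal constraints. In *AAMAS*, 2007.

[14] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.

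[15] B. Moseley, K. Pruhs, M. Uetz, and R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.

[16] R. Nair, M. Tambe, M. Yokoo, D. Pynadath, and S. Marsella. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. In *IJCAI*, 2003.

[17] A. Olshevsky. On the inapproximability of the discrete Witsenhausen problem. arXiv:1904.05701, 2019.

[18] C. H. Papadimitriou and J. N. Tsitsiklis. Intractable problems in control theory. *SIAM Journal on Control and Optimization*, 24(4), 1986.

[19] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

[20] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *STOC*, 1994.
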